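# Effective dimension of the controllability Lyapunov equation and switching complexity of sparse node scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse node scheduling chooses when to activate each of $p$ actuators of an $n$-state linear system so that a metric of the controllability Gramian is large. This paper determines the worst-case size of this problem at accuracy $\varepsilon$. Let $T$ be the horizon and $\omega$ the largest imaginary part of an eigenvalue. For $\varepsilon\le n^{-6}$, the attainable Gramians have worst-case effective dimension of order $\min\{n^2,\ p(n+\omega T)+n(p\log(1/\varepsilon))^{2/3}\}$. For fixed $p\ge2$, time budgets of at least a fixed fraction of $T$, and $\varepsilon\le1/4$, the worst-case number of switches needed for $\varepsilon$-optimality under monotone homogeneous metrics is of order $n\min\{n,\log^{2/3}(1/\varepsilon)\}+\omega T$. The upper bounds do not depend on stability, stiffness or conditioning. They follow from a multiscale compression of the controllability Lyapunov differential equation.

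**Keywords:** Sparse optimal control, node scheduling, controllability Gramian, switching complexity, Kolmogorov width

## 1. Introduction

Control node scheduling decides which actuators of a network are active at each time. The total activation time of each actuator is limited by an $L^0$ constraint, and the number of simultaneously active actuators by an $l^0$ constraint. The objective is a metric of the controllability Gramian. Since the problem is combinatorial, it is usually replaced by its $L^1/l^1$ relaxation.

Ikeda and Kashima (2018) and Olshevsky (2020) showed that relaxations of this kind are exact for the trace. Ikeda and Kashima (2022) studied approximations of the smallest eigenvalue and the determinant. Ohtsuka, Ikeda and Kashima (2022) regarded the Lyapunov differential equation as a control system whose input is the schedule. They obtained exactness for differentiable metrics under a nondegeneracy condition on the optimizer, and left existence and computational cost open.

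This viewpoint replaces $n$ states by $n(n+1)/2$. Classical bang-bang theory (Halkin, 1965; Krein and Nudelman, 1977; Sussmann, 1979) applies to the enlarged system, but for real spectrum it gives a number of switches that is quadratic in $n$. Approximate methods pay polynomially for accuracy. Sum-up rounding on $N$ cells has error $O(1/N)$, with a constant that depends on the system (Sager et al., 2012). In discrete time, spectral sparsification uses $O(n/\varepsilon^2)$ weighted activations (Siami et al., 2021; see the survey by Ballotta et al., 2026). It is therefore natural to ask how many states of the Lyapunov equation matter, and how many switches a nearly optimal schedule needs.

This paper gives the following worst-case answers, with matching upper and lower bounds.

1. For every $p$ and $\varepsilon\le n^{-6}$, the effective dimension of the Lyapunov equation is of order
$$\min\big\{n^2,\ p(n+\omega T)+n\,(p\log(1/\varepsilon))^{2/3}\big\}.$$
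2. For fixed $p\ge2$, budgets of at least a fixed fraction of $T$, and $0\le\varepsilon\le1/4$, the number of switches needed for monotone homogeneous metrics is of order
$$n\min\{n,\log^{2/3}(1/\varepsilon)\}+\omega T.$$

In the setting of the second statement with real spectrum, the best relative loss that $N$ switches can guarantee is thus $\exp(-\Theta((N/n)^{3/2}))$ for $Cn\le N\le cn^2$. The exponent is the same for the smallest eigenvalue, the average control energy and the determinant.

The zero count and the moment matching used below are classical, and so is the case $\varepsilon=0$ of the upper bound, which follows from them. Moment matching also underlies the de la Garza phenomenon in optimal design (Yang and Stufken, 2012). Switch counts that grow linearly with $T$ are familiar from time-optimal control (Dalin et al., 2026). The new ingredients are the compression in Lemma 2 and the family of exponents in Lemma 3, which shows that the compression is optimal.

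Section 2 recalls the model. Section 3 formulates the problems and proves the bounds. Section 4 discusses what remains open.

### Notation

The letters $C,c,C_0,C_1,\dots$ denote positive absolute constants unless a dependence is stated. The unnumbered ones may change from line to line. The order $\preceq$ is the semidefinite order, and $\log(1/0)=\infty$. Eigenvalues and zeros are counted with multiplicity.

An *exponential space* is a finite-dimensional space of real smooth functions on $\mathbb R$ that is closed under differentiation. Its *frequency* is the largest imaginary part of an eigenvalue of $d/dt$ on it. Every basis of such a space consists of the components of $e^{At}b$ for some real $(A,b)$.

For a function $f$ on an interval and $\alpha>0$, we put
$$\|f\|_{[\alpha]}^2\triangleq\sup_{|S|\le\alpha}\int_S|f|^2=\int_0^\alpha (f^*)^2,$$
where $f^*$ is the nonincreasing rearrangement of $|f|$. This norm is translation invariant, and $\int zf^2\le\|f\|_{[\alpha]}^2$ whenever $0\le z\le1$ and $\int z\le\alpha$.

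## 2. Preliminary

Consider the system
$$\dot x(t)=Ax(t)+B\,\mathrm{diag}(v(t))\,u(t),\qquad t\in[0,T],$$
where $A\in\mathbb R^{n\times n}$, $B=[b_1,\dots,b_p]$, and $v(t)\in\{0,1\}^p$ is the schedule. Its controllability Gramian $G(v)$ is the value at $T$ of the solution of
$$\dot X=AX+XA^\top+\sum_{j=1}^pv_j(t)\,b_jb_j^\top,\qquad X(0)=0. \tag{1}$$
We use (1) to define $G(v)$ also for $v(t)\in[0,1]^p$. We write $W$ for the Gramian with all actuators always on, and $\omega$ for the largest imaginary part of an eigenvalue of $A$.

For a binary schedule with invertible Gramian, reaching $x_f$ from the origin costs the energy $x_f^\top G(v)^{-1}x_f$. A *metric* is a continuous function $K$ on positive semidefinite matrices that is nondecreasing for $\preceq$ and satisfies $K(sG)=sK(G)$ for $s\ge0$. Besides the trace, the standard examples are
$$\lambda_{\min}(G)\ \le\ \frac{n}{\mathrm{Tr}(G^{-1})}\ \le\ (\det G)^{1/n}, \tag{2}$$
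all taken to be zero for singular $G$. They describe the worst-case energy, the average energy and the reachable volume.

## 3. Proposed method

We first approximate the matrix exponential on a short list of time intervals. This reduces the dimension of (1), and rounding the reduced equation gives a schedule with few switches.

### 3.1 Problem formulation and relaxation

Let $\alpha_j\in(0,T]$ and $\beta\in\{1,\dots,p\}$. We call $(A,B,T,\alpha,\beta)$ an *instance*, and put $\Omega\triangleq\{v\in[0,1]^p:\sum_jv_j\le\beta\}$.

**Problem 1 (Main problem).** Maximize $K(G(v))$ over the set $\mathcal V_0$ of measurable $v:[0,T]\to\{0,1\}^p$ with $\|v_j\|_{L^0}\le\alpha_j$ for all $j$ and $\|v(t)\|_{l^0}\le\beta$ for all $t$.

**Problem 2 (Relaxed problem).** Maximize $K(G(v))$ over the set $\mathcal V_1$ of measurable $v:[0,T]\to\Omega$ with $\|v_j\|_{L^1}\le\alpha_j$ for all $j$.

The set $\mathcal V_1$ is weak-$*$ compact, so Problem 2 attains its maximum $J^*$. A schedule $\hat v\in\mathcal V_0$ is *$\varepsilon$-optimal* if $K(G(\hat v))\ge(1-\varepsilon)J^*$. We write $\mathrm{sw}(\hat v)$ for the number of instants at which it changes value.

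The *effective dimension* $d_\varepsilon$ of an instance is the least dimension of a linear space $\mathcal L$ of symmetric matrices such that every $v\in\mathcal V_1$ has some $X\in\mathcal L$ with
$$-\varepsilon W\preceq G(v)-X\preceq\varepsilon W.$$
It encodes the Kolmogorov widths of the reachable set of (1). It does not depend on the state coordinates, so directions that are hard to control cannot be discarded.

In the proofs we replace $t$ by $(T-t)/T$, $A$ by $TA$, and $\alpha_j$ by $\alpha_j/T$. Then $T=1$, the symbol $\omega$ stands for $\omega T$, and up to a common factor
$$x^\top G(v)x=\sum_{j=1}^p\int_0^1v_jf_j^2,\qquad f_j(t)\triangleq x^\top e^{At}b_j. \tag{3}$$

### 3.2 Compression of the matrix exponential

We begin with a standard estimate of Cartan type.

**Lemma 1.** For $a_1,\dots,a_n,\sigma>0$ there is $r\in[\sigma,2\sigma]$ such that
$$\prod_i\frac{r+a_i}{|r-a_i|}\le\exp\Big(C_0\sum_i\min\{a_i/\sigma,\sigma/a_i\}\Big).$$

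*Proof.* The mean of $\log((r+a)/|r-a|)$ over $r\in[\sigma,2\sigma]$ is $O(\min\{a/\sigma,\sigma/a\})$. For $a\notin[\sigma/2,4\sigma]$ this bound holds pointwise, and otherwise it follows from the integrability of the logarithm. Sum over $i$ and choose a point at which the sum does not exceed its mean. ∎

**Lemma 2 (compression).** Let $L\ge1$, and let $R$ be an integer with $L\le R^3$ and $R^2\le n$. There are a finite partition of $[0,1]$ into intervals $I$ and a matrix function
$$E(t)=\Pi_Ie^{At}+e^{\gamma_It}P_I(t),\qquad t\in I,$$
with the following properties. The number $\gamma_I$ is real, $\Pi_I$ is a real spectral projector of $A$ of rank $\ell_I\ge0$, and $P_I$ is a real matrix polynomial of degree less than $D_I$, where $D_I\ge1$. These sizes satisfy
$$\sum_I\ell_I^2\le CnR^2,\qquad\sum_I(1+\ell_I)D_I\le C\Big(n+\omega+\frac{nL}{R}\Big). \tag{4}$$
For all $x,b\in\mathbb R^n$ and $\alpha\in(0,1]$, the functions $f=x^\top e^{At}b$ and $g=x^\top E(t)b$ on $[0,1]$ satisfy
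$$\|f-g\|_{[\alpha]}\le C_*e^{-L}\|f\|_{[\alpha]}, \tag{5}$$
where $C_*\ge1$ is absolute.

The idea is to divide the modes, ordered by speed, into about $n/R^2$ groups. Keeping one group exactly costs $R^4$ pairwise products. Passing to the next group takes about $R$ time scales, each with a polynomial of degree about $L$. The costs $R^4$ and $RL$ balance at $R=L^{1/3}$, which explains the exponent $2/3$.

The proof uses a shift argument in the manner of Turán (1984), a Bernstein–Walsh estimate (Walsh, 1969), and geometric meshes as in $hp$ approximation (Gui and Babuška, 1986).

*Proof.* It suffices to construct $E$ on $[0,1/2)$. The other half follows by applying the construction to $f(1-t)=x^\top e^{-At}(e^Ab)$. We write $\|\cdot\|$ for $\|\cdot\|_{[\alpha]}$, and $\|f\|$ always refers to $[0,1]$. All choices below depend only on $A$, $L$ and $R$.

*Step 1: Removal of the fast unstable modes.* Put $\Delta=1/(4n)$, $Z=e^{A\Delta}$ and $C_1=e^{C_0}$. Let $\chi(\zeta)=\sum_l\chi_l\zeta^l=\prod_i(\zeta-z_i)$ be the characteristic polynomial of $Z$. Lemma 1 gives $r\in[4C_1e^{L/n},8C_1e^{L/n}]$ with
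$$\prod_i\frac{r+|z_i|}{|r-|z_i||}\le C_1^n.$$
Put $\xi=\Delta^{-1}\log r$, so that $0<\xi\le C(n+L)$. Let $\Pi_-$ and $\Pi_+$ be the spectral projectors of $A$ for $\mathrm{Re}\,\lambda<\xi$ and $\mathrm{Re}\,\lambda>\xi$, and put $f_\pm=x^\top\Pi_\pm e^{At}b$. For integers $m$,
$$\frac1{2\pi i}\oint_{|\zeta|=r}\zeta^m(\zeta-Z)^{-1}d\zeta=\begin{cases}Z^m\Pi_-,&m\ge0,\\-Z^m\Pi_+,&m<0.\end{cases}$$
By the Cayley–Hamilton theorem,
$$\chi(\zeta)(\zeta-Z)^{-1}=\sum_{j=0}^{n-1}\Big(\sum_{l>j}\chi_l\zeta^{l-1-j}\Big)Z^j.$$
On $|\zeta|=r$, each inner sum has modulus at most $r^{-1}\prod_i(r+|z_i|)$. Hence the integral equals $\sum_{j<n}c_{mj}Z^j$ with $|c_{mj}|\le C_1^nr^m$.

Let $S_m=[\frac34+m\Delta,\frac34+(m+1)\Delta)$. Multiply the last identity by $x^\top$ and $e^{At}b$ with $t\in S_0$. Since $S_0,\dots,S_{n-1}\subset[0,1]$, we get
$$\|f_-1_{S_m}\|\le nC_1^nr^m\|f\|\quad(m\ge0),\qquad\|f_+1_{S_m}\|\le nC_1^nr^m\|f\|\quad(m<0).$$
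Note that $r\ge2$ and $r^n\ge2nC_1^ne^L$. Summing over $m\le-n-1$ gives
$$\|f_+1_{[0,1/2)}\|\le e^{-L}\|f\|. \tag{6}$$
Put $\gamma=2\xi+2\omega$ and $h(t)=e^{-\gamma t}f_-(t)$ for all $t\ge0$. On $S_m$ with $m\ge-3n$ we have $e^{-\gamma t}\le r^{-2(3n+m)}$. Using $f_-=f-f_+$ on $[0,3/4)$, we obtain on the whole half-line
$$\|h\|\le\|f\|+nC_1^n\sum_{m\ge-3n}r^{m-2(3n+m)}\|f\|\le2\|f\|. \tag{7}$$

Define $Mh(t)=\sup_{\tau\ge t}\tau^{-1}\int_0^\tau|h|$. This function is nonincreasing, and
$$Mh(1/\sigma)\le\max\{1,\sigma t\}\,Mh(t)\qquad(\sigma,t>0). \tag{8}$$
Since $Mh(t)\le t^{-1}\int_0^th^*$, Hardy's inequality gives $\|Mh\|\le2\|h\|$. By (6) and (7), the estimate (5) will follow once we construct $g$ with
$$|e^{\gamma t}h(t)-g(t)|\le Ce^{-L}Mh(t),\qquad0<t<1/2. \tag{9}$$

*Step 2: A bound on the Laplace transform.* Let $\mu$ range over the numbers $\lambda-\gamma$, where $\lambda$ is an eigenvalue with $\mathrm{Re}\,\lambda<\xi$. They satisfy $|\arg(-\mu)|<\pi/6$. The Laplace transform $H$ of $h$ is a strictly proper rational function with denominator $\prod_\mu(s-\mu)$. For $s,\sigma>0$,
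$$s|H(s)|\le s^2\int_0^\infty e^{-st}\int_0^t|h|\,dt\le(1+s/\sigma)\,Mh(1/\sigma),$$
because $\int_0^t|h|\le(t+1/\sigma)Mh(1/\sigma)$.

Write $s=-\zeta^2$ with $\mathrm{Re}\,\zeta\ge0$, and let $\zeta_\mu=\sqrt{-\mu}$ be the principal root. The rational function
$$\frac{\sigma\,sH(s)}{(\zeta+\sqrt\sigma)^2}\prod_\mu\frac{\zeta-\zeta_\mu}{\zeta+\overline{\zeta_\mu}}$$
of $\zeta$ has no pole in $\mathrm{Re}\,\zeta\ge0$ and vanishes at infinity. On the imaginary axis its modulus is at most $Mh(1/\sigma)$. The maximum principle yields, for complex $s$ with $|s|\ge\sigma$,
$$|H(s)|\le\frac4\sigma Mh(1/\sigma)\prod_\mu\frac{|\zeta|+|\zeta_\mu|}{|\zeta-\zeta_\mu|}. \tag{10}$$

For $k\ge0$ put
$$\sigma_k=8\gamma\,4^k,\qquad\nu(\sigma)=\sum_\mu\min\{|\mu|/\sigma,\sigma/|\mu|\}^{1/2},\qquad\nu_k=\nu(\sigma_k).$$
Then $\nu_k/2\le\nu_{k+1}\le2\nu_k$ and $\sum_k\nu_k\le4n$.

Apply Lemma 1 to the numbers $|\zeta_\mu|$ and $\sqrt{\sigma_k}$. It gives $\rho_k\in[\sigma_k,\sigma_{k+1}]$ such that the product in (10) is at most $e^{C_0\nu_k}$ on $|s|=\rho_k$. On the rays $\arg(-s)=\pm\pi/3$, the arguments of $\zeta$ and $\zeta_\mu$ differ by at least $\pi/12$, so the product is at most $e^{C\nu(|s|)}$. Also $\nu(|s|)\le\nu_k|s|/\sigma_k$ for $|s|\ge\sigma_k$. Thus, for some $C_2\ge1$,
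$$|H(s)|\le\frac4{\sigma_k}Mh(1/\sigma_k)\,e^{C_2\nu_k|s|/\sigma_k} \tag{11}$$
on the circle $|s|=\rho_k$ and on the parts of the rays outside it.

*Step 3: Fast and slow modes at one scale.* Let $h_k$ be the part of $h$ with exponents $|\mu|<\rho_k$. Put
$$d_k=L+\nu_k+2^{-k}\sigma_0,\qquad\tau_k=64C_2d_k/\sigma_k.$$
Then $\tau_0>1$ and $\tau_k/8\le\tau_{k+1}\le\tau_k/2$.

The difference $h-h_k$ is the integral of $H(s)e^{st}/(2\pi i)$ over the boundary of $\{|s|>\rho_k,\ |\arg(-s)|<\pi/3\}$. Let $t\ge\tau_{k+1}$, so that $\sigma_kt\ge8C_2d_k\ge8L$. On this boundary,
$$\mathrm{Re}\,s\le-|s|/2,\qquad\gamma\le|s|/8,\qquad C_2\nu_k/\sigma_k\le t/8.$$
Hence (11) and (8) give
$$e^{\gamma t}|h-h_k|(t)\le Ce^{-\sigma_kt/4}Mh(1/\sigma_k)\le Ce^{-L}Mh(t),\qquad t\ge\tau_{k+1}. \tag{12}$$

Let $T_{k,D}$ be the Taylor polynomial of $h_k$ at $0$ of degree less than $D$. Expanding $e^{st}$ in the integral for $h_k$ over $|s|=\rho_k$ gives
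$$|h_k-T_{k,D}|(t)\le16\,e^{4C_2\nu_k}Mh(1/\sigma_k)\sum_{l\ge D}\frac{(4\sigma_kt)^l}{l!}. \tag{13}$$
For $t\le\tau_k$ we have $\gamma t\le\sigma_kt\le Cd_k$. Since $\sum_{l\ge D}y^l/l!\le e^{ey-D}$ for $y\ge0$, the right side of (13) times $e^{\gamma t}$ is at most $e^{Cd_k-D}Mh(t)$. Therefore (9) holds on $[\tau_{k+1},\tau_k)$ with
$$g=e^{\gamma t}T_{k,D},\qquad D=\lceil C_3d_k\rceil. \tag{14}$$

*Step 4: Grouping the scales.* Let $k_0$ be the least $k\ge0$ with $2^{-k}\sigma_0\le L$. *Mark* the index $k_0$, and every $k>k_0$ at which $\lfloor(\nu_0+\dots+\nu_k)/R^2\rfloor$ increases. At most $1+4n/R^2\le5n/R^2$ indices are marked.

Let $R'=C_4R$, where the integer $C_4$ is so large that $768\,C_2R^34^{-R'}\le e^{-R}$ for all $R\ge1$. Call $k$ *dense* if $k<k_0$ or if $[k-2R',k]$ contains a marked index.

For each dense $k$ we use (14), with zero projector. We have $k_0L\le2\sigma_0$, and at most $Cn/R$ dense indices satisfy $k\ge k_0$. The degrees therefore sum to at most
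$$C(\sigma_0+n+nL/R)\le C(n+\omega+nL/R).$$

The remaining indices form at most $5n/R^2$ maximal runs $k_1\le k<k_2$, the last one with $k_2=\infty$. For such a run, $k_1-2R'>k_0$ and $[k_1-2R',k_2)$ contains no marked index. Hence
$$\sum_{k_1-2R'\le k<k_2}\nu_k<R^2. \tag{15}$$
Choose $a\in[k_1-2R',k_1-R']$ with $\nu_a\le R$. On the single interval $[\tau_{k_2},\tau_{k_1})$ put
$$g=e^{\gamma t}(h_{k_2-1}-h_a)+e^{\gamma t}T_{a,D},\qquad D=\lceil4C_2+L/R\rceil,$$
where $h_\infty=h$ and $\tau_\infty=0$. Since $d_{k_1}\le2L+R^2\le3R^3$, we have $4\sigma_at\le e^{-R}$ on this interval. By (13) and (8),
$$e^{\gamma t}|h_a-T_{a,D}|(t)\le Ce^{4C_2R-RD}Mh(t)\le Ce^{-L}Mh(t).$$
Together with (12) for $k=k_2-1$, which is not needed when $k_2=\infty$, this proves (9).

The first term of $g$ is $x^\top\Pi_Ie^{At}b$, where $\Pi_I$ belongs to the exponents with $\rho_a<|\mu|<\rho_{k_2-1}$ and $\rho_\infty=\infty$. An exponent with $\rho_{k-1}<|\mu|<\rho_k$ contributes at least $1/2$ to $\nu_k$. Thus (15) gives $\ell_I\le2R^2$, and summing over the runs proves (4).

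Finally, intersect all intervals with $[0,1/2)$. Every spectral set used is closed under conjugation, and each $T_{k,D}$ equals $x^\top P(t)b$ for a real matrix polynomial $P$ independent of $x$ and $b$. So $g$ has the stated form. ∎

We use Lemma 2 through the following consequence of the Cauchy–Schwarz inequality. If $\delta\triangleq C_*e^{-L}\le1$, $0\le z\le1$ and $\int z\le\alpha$, then
$$\Big|\int_0^1z\,(f^2-g^2)\Big|\le3\delta\|f\|_{[\alpha]}^2. \tag{16}$$

### 3.3 Effective dimension

The lower bounds need a small set of exponentials with many quantitatively independent products.

**Lemma 3 (independent products).** Let $r\ge1$ and $1\le k\le r^2$ be integers. For $1\le a\le r^2$ and $1\le b\le k$ put
$$x_a=e^{a/r},\quad y_b=\frac b{2r^3},\quad\phi_a(t)=\sqrt{2x_a}\,e^{-x_at},\quad\psi_b(t)=\sqrt{2y_b}\,e^{-y_bt}.$$
Then the sums $x_a+y_b$ are distinct, and for all real $c_{ab}$,
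$$\int_0^\infty\Big|\sum_{a,b}c_{ab}\phi_a\psi_b\Big|\ \ge\ \eta\max_{a,b}|c_{ab}|,\qquad\eta\triangleq e^{-32rk}.$$

*Proof.* Let $s=x_a+y_b$ and $s'=x_{a'}+y_{b'}$. We have $0<\log s-a/r<1/(2r)$ and $s+s'\le3e^r$. Hence
$$\frac{|s-s'|}{s+s'}\ge\tanh\frac{|a-a'|}{4r}\quad(a\ne a'),\qquad\frac{|s-s'|}{s+s'}\ge\frac{e^{-r}}{6r^3}\ge e^{-4r}\quad(a=a',\ b\ne b').$$
Since $\int_0^\infty\log\coth y\,dy=\pi^2/8$, it follows that
$$\prod_{s'\ne s}\frac{|s-s'|}{s+s'}\ge e^{-(\pi^2+4)rk}\ge e^{-14rk}.$$
By Cauchy's determinant formula (Borwein and Erdélyi, 1995, Section 4.2), the distance in $L^2(0,\infty)$ from $e^{-st}$ to the span of the other exponentials is this product divided by $\sqrt{2s}$. So every $\varphi=\sum_sc'_se^{-st}$ with $\max|c'_s|=1$ satisfies
$$\|\varphi\|_{L^1}\ge\frac{\|\varphi\|_{L^2}^2}{\|\varphi\|_{L^\infty}}\ge\frac{e^{-28rk}}{3e^rr^4}.$$
The claim follows from $2\sqrt{x_ay_b}\ge r^{-3/2}$ and $3e^rr^{11/2}\le e^{4r}$. ∎

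We will use $q$ copies of this family at separated time scales. Choose a compact interval $U\subset(0,\infty)$ with
$$\sum_{a,b}\int_{(0,\infty)\setminus U}\phi_a\psi_b\le\eta/4. \tag{17}$$
For $1\le i\le q$ put $f^{(i)}(t)=Q^{i/2}f(Q^it)$ and $U_i=Q^{-i}U$. This scaling preserves $L^2$ norms of functions and $L^1$ norms of products. For large $Q$, the windows $U_i$ are disjoint subintervals of $(0,1)$. Moreover $\int_{U_i}\phi_a^{(i')}\psi_b^{(i')}\to0$ as $Q\to\infty$ when $i'\ne i$. Integrating over the window of the largest coefficient gives, for large $Q$,
$$\int_0^1\Big|\sum_{i,a,b}c_{iab}\phi_a^{(i)}\psi_b^{(i)}\Big|\ge\frac\eta2\max|c_{iab}|. \tag{18}$$

**Lemma 4.** Let $\mathcal X,\mathcal Y$ be exponential spaces of frequency at most $\Theta$, with $\dim\mathcal X+p\dim\mathcal Y\le n$. Let $\phi_l\in\mathcal X$ and $\psi_l\in\mathcal Y$, $1\le l\le D$, have norm at most $1$ in $L^2(0,1)$. Suppose that $0<\varepsilon\le n^{-6}$ and
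$$\int_0^1\Big|\sum_lc_l\phi_l\psi_l\Big|\ge\sqrt\varepsilon\,\max_l|c_l|\qquad\text{for all }c\in\mathbb R^D.$$
Then some instance with at most $n$ states, $p$ actuators and $\omega T\le\Theta$ has $d_\varepsilon\ge pD$.

*Proof.* Take $T=\alpha_j=1$ and any $\beta$. Let $A$ be block diagonal, with one block generating $\mathcal X$ and $p$ blocks generating $\mathcal Y$. Actuator $j$ drives the $\mathcal X$ block and the $j$th $\mathcal Y$ block. There are vectors $\xi_l,\zeta_{lj}$ with
$$\xi_l^\top G(v)\zeta_{lj}=\int_0^1v_j\phi_l\psi_l,\qquad\xi_l^\top W\xi_l\le p,\qquad\zeta_{lj}^\top W\zeta_{lj}\le1.$$

Suppose that a space $\mathcal L$ as in the definition of $d_\varepsilon$ has dimension less than $pD$. Then some functional $F(X)=\sum c_{lj}\xi_l^\top X\zeta_{lj}$ with $\max|c_{lj}|=1$ vanishes on $\mathcal L$. The products are linearly independent, so $pD\le p\dim\mathcal X\dim\mathcal Y\le n^2/4$. Hence, for all $v\in\mathcal V_1$,
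$$|F(G(v))|\le pD\,\varepsilon\sqrt p\le\varepsilon n^3/4\le\sqrt\varepsilon/4.$$

Now pick $j$ for which some $|c_{lj}|=1$. Activate only actuator $j$, either where $\sum_lc_{lj}\phi_l\psi_l$ is positive or where it is negative. One of these two schedules gives $|F(G(v))|\ge\sqrt\varepsilon/2$, a contradiction. ∎

**Theorem 1 (effective dimension).** Put
$$\Phi(n,p,\Theta,\varepsilon)\triangleq\min\big\{n^2,\ p(n+\Theta)+n(p\log(1/\varepsilon))^{2/3}\big\}.$$
For $0<\varepsilon\le1/2$, every instance has $d_\varepsilon\le C\,\Phi(n,p,\omega T,\varepsilon)$. Conversely, let $n\ge4$, $p\ge1$, $\Theta\ge0$ and $0<\varepsilon\le n^{-6}$. Then some instance with at most $n$ states, $p$ actuators and $\omega T\le\Theta$ has $d_\varepsilon\ge c\,\Phi(n,p,\Theta,\varepsilon)$.

*Proof. Upper bound.* Put $L=\log(3C_*/\varepsilon)$ and $R=\lceil(pL)^{1/3}\rceil$. We always have $d_\varepsilon\le n^2$, and this suffices if $R^2>n$. Otherwise apply Lemma 2 and put
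$$\tilde G(v)=\sum_j\int_0^1v_j\,Eb_jb_j^\top E^\top dt.$$
By (3) and (16) with $\alpha=1$, we have $-\varepsilon W\preceq G(v)-\tilde G(v)\preceq\varepsilon W$.

On an interval $I$, all matrices $Eb_jb_j^\top E^\top$ lie in the sum of three spaces:

- the symmetric matrices with range in that of $\Pi_I$, of dimension at most $\ell_I^2$;
- the span of the symmetrized products of that range with the coefficients of the polynomials $P_Ib_j$, of dimension at most $p\ell_ID_I$;
- the span of the coefficients of the polynomials $P_Ib_jb_j^\top P_I^\top$, of dimension at most $2pD_I$.

By (4) and $pL/R\le R^2$, these dimensions sum over all $I$ to at most $C(nR^2+p(n+\omega))$.

*Lower bound.* Adding zero columns to $B$ does not change $d_\varepsilon$. We may therefore assume $p\le n/4$, since for $p=\lfloor n/4\rfloor$ the first case below already gives $cn^2$. We apply Lemma 4 to three families.

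(i) Take the orthonormal Legendre polynomials on $[0,1]$ of degree less than $\lfloor n/2\rfloor$, each paired with the constant $1$. A combination with largest coefficient $1$ has $L^2$ norm at least $1$ and supremum at most $n^2$. Its $L^1$ norm is thus at least $n^{-2}\ge\sqrt\varepsilon$. This gives $d_\varepsilon\ge p\lfloor n/2\rfloor$.

(ii) Put $m=\lfloor n/4\rfloor$ and $k=\lfloor\min\{n/(4p),\Theta/(6\pi m)\}\rfloor$. Pair $\sqrt2\cos2\pi at$ with $\sqrt2\cos6\pi mbt$ for $1\le a\le m$ and $1\le b\le k$. The products are orthonormal, and the argument of (i) gives $d_\varepsilon\ge pmk$. Using (i) when $k=0$, we obtain the bound $c\min\{n^2,p\Theta\}$.

(iii) Put $r=\lfloor\min\{\sqrt{n/2},(p\log(1/\varepsilon)/100)^{1/3}\}\rfloor$. If $r^2\ge p$, take the family (18) with $k=\lfloor r^2/p\rfloor$ and $q=\lfloor n/(2r^2)\rfloor$. Then $qr^2+pqk\le n$ and $\eta/2\ge e^{-33r^3/p}\ge\sqrt\varepsilon$. Hence $d_\varepsilon\ge pqr^2k\ge nr^2/8$. Using (i) when $r^2<p$, we obtain the bound $c\min\{n^2,n(p\log(1/\varepsilon))^{2/3}\}$.

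The largest of the three bounds is at least $c\,\Phi$. ∎

### 3.4 Discreteness and the number of switches

The next two lemmas are classical in substance, and we include proofs to fix the constants. The first is the index argument of Voorhoeve (1976); see also Khovanskii and Yakovenko (1996).

**Lemma 5.** A nonzero element of an exponential space of dimension $D$ and frequency at most $\Theta$ has at most $D-1+\Theta|I|$ zeros in a compact interval $I$.

*Proof.* For an entire function $f\not\equiv0$, let $N(f)$ be the mean over $\theta\in[0,\pi)$ of the number of zeros of $\mathrm{Re}(e^{i\theta}f)$ in $I$. Factoring out the real zeros and integrating the variation of the argument gives
$$N(f)=\#\{\text{zeros of }f\text{ in }I\}+\frac1\pi\int_I|\mathrm{Im}(f'/f)|.$$
Thus $N(e^{\lambda t}f)\le N(f)+|\mathrm{Im}\,\lambda||I|/\pi$. Rolle's theorem gives $N(f)\le N(f')+1$ if $f'\not\equiv0$.

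Order the exponents $\lambda_1,\dots,\lambda_D$ by increasing imaginary part, and put $g_k=e^{-\lambda_kt}\prod_{l<k}(d/dt-\lambda_l)f$. Then $g_k'=e^{(\lambda_{k+1}-\lambda_k)t}g_{k+1}$, and some $g_m$ with $m\le D$ is a nonzero constant. The imaginary parts telescope, so $N(f)\le m-1+3\Theta|I|/\pi$. ∎

**Lemma 6.** Let $\mathcal F$ be an exponential space of dimension $D$ and frequency at most $\Theta$. For every measurable $v:I\to\Omega$ there is $\hat v:I\to\Omega\cap\{0,1\}^p$ with at most $p^2(D+\Theta|I|)$ switches such that $\int_I\hat v_j\varphi=\int_Iv_j\varphi$ for all $j$ and all $\varphi\in\mathcal F$.

*Proof.* Let $\Psi(z)$ be the vector of moments of $z:I\to\Omega$ against a basis of $\mathcal F$. Its range $\mathcal R$ is compact and convex. Let $d\ge0$ be the least integer with $t^d\notin\mathcal F$. The function
$$y\mapsto\max\Big\{\int_I\sum_jj\,t^dz_j(t)\,dt:\ \Psi(z)=y\Big\}$$
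is concave on $\mathcal R$, so it has a supergradient at each relative interior point $y$. A maximizer for such $y$ therefore maximizes $\sum_jq_j(t)z_j$ over $\Omega$ for almost every $t$, for some $q_j\in jt^d+\mathcal F$.

The functions $q_j$ and $q_i-q_j$ with $i<j$ are nonzero elements of the exponential space $\mathcal F+\mathbb Rt^d$. By Lemma 5 they have at most $p^2(D+\Theta|I|)$ zeros in total. Between these zeros, the pointwise maximizer is unique and constant: it activates the largest positive $q_j$, up to $\beta$ of them.

This proves the claim on the relative interior of $\mathcal R$. It extends to all of $\mathcal R$, because binary functions with a bounded number of switches form a compact subset of $L^1$. ∎

**Theorem 2 (discreteness with few switches).** Consider any instance, and put $\kappa\triangleq p\min\{n,T/\min_j\alpha_j\}$. For every $v\in\mathcal V_1$ and $0\le\varepsilon\le1/2$ there is $\hat v\in\mathcal V_0$ with $G(\hat v)\succeq(1-\varepsilon)G(v)$ and
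$$\mathrm{sw}(\hat v)\le Cp^2\Big(n\min\{n,\log^{2/3}(\kappa/\varepsilon)\}+\omega T\Big). \tag{19}$$
In particular, every metric has an $\varepsilon$-optimal schedule satisfying (19), and Problem 1 attains the value $J^*$.

*Proof.* For $\varepsilon>0$, put $L=\log(6C_*\kappa/\varepsilon)$ and $R=\lceil L^{1/3}\rceil$.

Suppose first that $\varepsilon=0$ or $R^2>n$. The constants and all squares $f_j^2$ in (3) lie in one exponential space of dimension at most $n^2+1$ and frequency at most $2\omega$. Lemma 6 gives $\hat v\in\mathcal V_0$ with $G(\hat v)=G(v)$, and (19) holds.

Now let $R^2\le n$. We first find $v^0\in\mathcal V_1$ such that
$$\sum_j\|f_j\|_{[\alpha_j]}^2\le\kappa\,x^\top G(v^0)x\qquad\text{for all }x. \tag{20}$$
Fix $j$ with $b_j\ne0$. For $0\le z\le1$ with $\int z\le\alpha_j$, let $\Gamma(z)$ be the Gram matrix, with weight $z$, of a basis of $\{f_j:x\in\mathbb R^n\}$. If $z_j$ maximizes $\det\Gamma$, then first-order optimality gives $\mathrm{Tr}(\Gamma(z_j)^{-1}\Gamma(z))\le n$. Hence $\Gamma(z)\preceq n\Gamma(z_j)$ for every such $z$. The constant choice $z_j=\alpha_j$ gives the factor $1/\alpha_j$ in place of $n$. Take the better choice and put $v_j^0=z_j/p$, with $v_j^0=0$ if $b_j=0$. Then $v^0\in\mathcal V_1$ and (20) holds.

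Put $v'=(1-\varepsilon)v+\varepsilon v^0$. Apply Lemma 2 and write $g_j=x^\top Eb_j$. On each interval $I$, the constants and all squares $g_j^2$ lie in an exponential space that does not depend on $x$ or $j$. Its dimension is at most $1+\ell_I^2+\ell_ID_I+2D_I$, and its frequency is at most $2\omega$.

Round $v'$ on each $I$ by Lemma 6, and call the result $\hat v$. The integral of each component is preserved, so $\hat v\in\mathcal V_0$. By (4), the number of switches, including those at the endpoints of the intervals, is at most $Cp^2(nR^2+\omega)$. This proves (19).

Since $\int(\hat v_j-v_j')g_j^2=0$, two applications of (16), followed by (20), give
$$|x^\top(G(\hat v)-G(v'))x|\le6\delta\sum_j\|f_j\|_{[\alpha_j]}^2\le\varepsilon\,x^\top G(v^0)x.$$
Hence $G(\hat v)\succeq G(v')-\varepsilon G(v^0)=(1-\varepsilon)G(v)$. The last assertion follows by taking for $v$ a solution of Problem 2. ∎

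**Theorem 3 (necessity).** Let $n\ge4$, $p\ge2$ and $0\le\varepsilon\le1/4$. Consider instances with $p$ actuators, $\beta=1$ and $\alpha_j=T$.

1. There is such an instance, with at most $n$ states and real negative spectrum, in which every schedule that is $\varepsilon$-optimal for one of the metrics (2) has at least $c\,n\min\{n,\log^{2/3}(1/\varepsilon)\}$ switches.
2. For each $\Theta>0$ there is such an instance, with three states and $\omega T=\Theta$, in which every schedule that is $\varepsilon$-optimal for $\lambda_{\min}$ has at least $\Theta/30-1$ switches.

*Proof.* We take $T=1$ and $b_j=0$ for $j>2$.

*Part 1.* Assume first that $\varepsilon\le e^{-70}$. Put
$$r=\big\lfloor\min\{\sqrt n/2,\ (\log(1/\varepsilon)/70)^{1/3}\}\big\rfloor,\qquad q=\lfloor n/(4r^2)\rfloor,\qquad\theta=e^{-33r^3}.$$
Use Lemma 3 with $k=r^2$. Let the vector function $w_0$ list an $L^2(0,\infty)$-orthonormal basis of the span of all $\phi_a$ and $\psi_b$. Stack $w_0^{(1)},\dots,w_0^{(q)}$ into a vector $w$ of length $m=2r^2q$. The matrix $S=\int_0^1ww^\top$ tends to the identity as $Q\to\infty$. Choose $Q$ so that the windows $U_i$ are disjoint subintervals of $(0,1)$ and $(\det S)^2\ge e^{-\theta^2/4}$.

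Write $S^{-1/2}w(t)=e^{A_0t}b_0$. The instance consists of two copies of $(A_0,b_0)$, each with its own actuator, and has $2m\le n$ states. Since $v_1+v_2\le1$, every feasible Gramian has trace at most $m$. So all three metrics (2) have optimal value $1/2$, attained at $v_1=v_2=1/2$. By (2), a schedule $\hat v$ that is $\varepsilon$-optimal for any of them satisfies
$$\det(2G(\hat v))\ge(1-\varepsilon)^{2m}. \tag{21}$$

Extend $\hat v$ by zero for $t>1$. Put $z=2\hat v_1-1$ and $Z_i=\int_0^\infty z\,w_0^{(i)}w_0^{(i)\top}$. The $i$th diagonal block of $2\int\hat v_1ww^\top$ is $\mathrm{Id}+Z_i$, and that of $2\int\hat v_2ww^\top$ is at most $\mathrm{Id}-Z_i$. By Fischer's inequality, the determinant of a positive semidefinite matrix is at most the product of the determinants of its diagonal blocks. With $\|\cdot\|$ the spectral norm, this gives
$$\det(2G(\hat v))\le(\det S)^{-2}\prod_{i=1}^q(1-\|Z_i\|^2). \tag{22}$$

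Suppose that $\hat v_1$ has $l<r^4$ switches inside $U_i$. Choose $l+1$ of the products $\phi_a^{(i)}\psi_b^{(i)}$, and a nonzero combination $\varphi$ of them that vanishes at these switches. By Lemma 5 these zeros are simple and there are no others. Normalize $\varphi$ so that its largest coefficient has modulus $1$ and $z\varphi=|\varphi|$ on $U_i$. Lemma 3 and (17) give $\int_0^\infty z\varphi\ge\eta/2$. The factors of each product are unit vectors in the span of $w_0^{(i)}$, so
$$\|Z_i\|\ge\eta/(2r^4)\ge\theta.$$

If $\mathrm{sw}(\hat v)<qr^4/2$, this applies to more than half of the windows. Then (21) and (22) give
$$e^{-8r^2q\varepsilon}\le(1-\varepsilon)^{2m}\le e^{-q\theta^2/4}.$$
Thus $\varepsilon\ge\theta^2/(32r^2)>e^{-70r^3}$, contrary to the choice of $r$. Therefore $\mathrm{sw}(\hat v)\ge qr^4/2\ge nr^2/16$, as required.

For $e^{-70}<\varepsilon\le1/4$ it suffices to force $cn$ switches. Use the same construction with $w_0=\sqrt2e^{-t}$ and $m=q=\lfloor n/2\rfloor$. Choose $U$ to carry all but $\delta$ of the integral of $w_0^2$, and choose $Q$ so that also $(\det S)^2\ge1/2$. A window without a switch has $|Z_i|\ge1-2\delta$, so the right side of (22) is at most $8\delta$. For $8\delta<(3/4)^{2m}$ this contradicts (21). Hence $\mathrm{sw}(\hat v)\ge q$.

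*Part 2.* Choose the system with
$$e^{At}b_1=(1,\cos\Theta t,\sin\Theta t)^\top,\qquad e^{At}b_2=(1,-\cos\Theta t,-\sin\Theta t)^\top.$$
Let $v^*$ use actuator 1 where $\cos\Theta t>0$ and actuator 2 elsewhere. Then $G(v^*)\succ0$. The instance is this system in the coordinates in which $G(v^*)$ is the identity. An $\varepsilon$-optimal schedule for $\lambda_{\min}$ satisfies $G(\hat v)\succeq(1-\varepsilon)G(v^*)$, and this inequality also holds in the original coordinates.

Take $x=(1,1,0)^\top$ in (3). Then $f_1^2-f_2^2=4\cos\Theta t$ and $x^\top G(v^*)x=\int_0^1\max\{f_1^2,f_2^2\}\le4$. Each full period on which $\hat v$ is constant loses at least $8/\Theta$ of this integral. Hence
$$\Big(\frac\Theta{2\pi}-1-\mathrm{sw}(\hat v)\Big)\frac8\Theta\le4\varepsilon\le1,$$
which gives $\mathrm{sw}(\hat v)\ge\Theta/30-1$. ∎

The last two theorems together give the main result.

**Theorem 4 (switching complexity).** Fix $p\ge2$ and $\rho\in(0,1]$. Consider all instances with at most $n$ states, $p$ actuators, $\omega T\le\Theta$ and $\alpha_j\ge\rho T$. Let $N^*(n,\Theta,\varepsilon)$ be the least $N$ such that each of them has, for each metric, an $\varepsilon$-optimal schedule with at most $N$ switches. Then, for $n\ge4$, $\Theta\ge0$ and $0\le\varepsilon\le1/4$,
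$$c\ \le\ \frac{N^*(n,\Theta,\varepsilon)}{n\min\{n,\log^{2/3}(1/\varepsilon)\}+\Theta}\ \le\ C_{p,\rho},$$
where $C_{p,\rho}$ depends only on $p$ and $\rho$. If $\varepsilon\le1/n$, the condition $\alpha_j\ge\rho T$ can be dropped, and the upper constant depends only on $p$.

*Proof.* In Theorem 2 we have $\kappa\le p/\rho$, so $\log(\kappa/\varepsilon)\le C_{p,\rho}\log(1/\varepsilon)$. For arbitrary budgets we have $\kappa\le pn$, which gives $\log(\kappa/\varepsilon)\le C_p\log(1/\varepsilon)$ when $\varepsilon\le1/n$. This proves the upper bounds. The larger of the two bounds in Theorem 3 gives the lower bound. ∎

## 4. Conclusion

This paper determined the worst-case effective dimension of the controllability Lyapunov equation for $\varepsilon\le n^{-6}$. It also determined the worst-case switching complexity of sparse node scheduling for a fixed number $p\ge2$ of actuators, under the conditions of Theorem 4. For fixed $p$ and real spectrum, both grow like $n\log^{2/3}(1/\varepsilon)$ until they reach order $n^2$.

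Several questions remain. The factor $p^2$ in Theorem 2 is not shown to be optimal, and the switching lower bound does not cover a single actuator. The systems that force the exponent $2/3$ are very stiff, so particular networks may need far fewer switches. Finally, the results bound the size of the reduced equation and of the schedule, but not the time needed to compute them.
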